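\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\UU}{\mathbf U}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Fa}{Fa}
\DeclareMathOperator{\An}{An}
\setlist[enumerate]{label=(\alph*),nosep}

\title{Small Witnesses for Value of Information\\ in Soluble Influence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical criterion for value of information (VoI) in soluble influence diagrams is complete, but the models known to witness this can have domains whose size is a tower of exponentials. We ask how many values the variables really need. Binary decisions and chance variables with $2m+1$ values always suffice, where $m$ is at most the number of utility nodes. With one utility node, three values therefore suffice for any number of decisions. This is sharp: for binary variables the criterion is incomplete, even with two decisions and no forgetting. The proof uses a nested family of sign symmetries to determine an optimal policy, and signed tables to show that its preferences are strict.
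\end{abstract}

\section{Introduction}

An influence diagram (ID) records what an agent observes, what it can affect, and what it is rewarded for. Graphical criteria use this structure to decide whether an observation can have positive \emph{value of information} (VoI). They underlie several analyses of the incentives of AI systems \citep{everitt}.

For soluble IDs, \citet{vm} proved that the criterion of \citet{nl} is complete. Whenever it fails to rule out a chance observation, some ID on the graph gives that observation positive VoI. We call such an ID a \emph{witness}.

Their witnesses can be enormous. To make a decision pass on a value, they require it to report the corresponding bit of a random string, which has one bit for every possible value. A later decision may have to pass on the entire string, and then needs an exponentially longer string of its own. Domain sizes can thus grow as a tower of exponentials in the depth of their tree of systems.

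A modeller whose variables have a handful of values learns little from such a witness. A stronger criterion might hold for every model of practical size. The issue does not arise for $d$-separation, which is complete already for binary variables \citep{meek}. Nor does it arise for VoI with one decision, where binary witnesses are known \citep[see][Section 3.1]{carey}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,x=1.6cm,y=1.2cm,
 c/.style={draw,circle,minimum size=7mm,inner sep=0},
 d/.style={draw,rectangle,minimum size=7mm,inner sep=0}]
\node[c] (X) at (0,1) {$X$};
\node[d] (D) at (0,0) {$D$};
\node[c] (O) at (1,-1) {$O$};
\node[d] (E) at (2,0) {$D'$};
\node[c] (Y) at (3,0) {$Y$};
\node[c] (Q) at (3,-1) {$Q$};
\node[c,double] (U) at (4,0) {$U$};
\foreach \a/\b in {X/D,X/E,D/E,D/O,O/E,E/Y,Y/U,Q/O,Q/U}
  \draw[->] (\a)--(\b);
\draw[->] (X) to[bend left=15] (Y);
\end{tikzpicture}
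\caption{The decision $D$ selects a test of $Q$, with result $O$. The decision $D'$ then acts on the utility $U$ through $Y$. How many values must $Y$ have for $X$ to be valuable to $D$?}
\label{fig}
\end{figure}

With several decisions, domain size does matter. In Figure~\ref{fig}, the link $X\to D$ meets the criterion, yet it is worthless whenever $Y$ is binary. One might expect such obstructions to accumulate along a sequence of decisions. We prove that they do not. Our contributions are:
\begin{itemize}[nosep]
\item \textbf{Small witnesses.} The criterion is complete with binary decisions and $(2m+1)$-valued chance nodes, where $m$ counts the final decisions downstream of the one in question (Section~\ref{sec:voi}).
\item \textbf{A sharp threshold.} When $m=1$, in particular when there is one utility node, three values suffice and two do not (Section~\ref{sec:voi}).
\item \textbf{A genericity method for optimal policies.} We show that every decision can be made to follow its latest nonzero observation, in a suitable order (Sections~\ref{sec:sym} and~\ref{sec:complete}). This gives a new proof of completeness.
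\end{itemize}

\section{Setup}

We use the definitions of \citet{vm}. An \emph{ID graph} $\G$ is a directed acyclic graph of chance, decision and utility nodes, in which utility nodes have no children. We write $\Pa(N)$ for the parents of $N$, $\Fa(N)=\Pa(N)\cup\{N\}$, and $\An(N)$ for the ancestors of $N$, including $N$. The utility descendants of a decision $D$ form the set $\UU(D)$. We call $D$ \emph{live} if $\UU(D)\neq\emptyset$.

An \emph{ID} on $\G$ gives each node a finite domain, real for utility nodes, and each non-decision node a conditional probability distribution (CPD) given its parents. A \emph{policy} supplies a CPD, or \emph{rule}, for each decision. It is \emph{optimal} if it maximises the expected sum of the utilities. An assignment to $\Pa(D)$ is a \emph{context} for $D$.

\begin{definition}[Solubility]
Give each decision $D^i$ a new parent $\Pi^i$. The graph $\G$ is \emph{soluble} if its decisions can be ordered $D^1,\dots,D^n$ so that $\Fa(D^i)$ $d$-separates $\Pi^j$ from $\UU(D^i)$ whenever $j<i$.
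\end{definition}

This includes graphs with \emph{no forgetting}, where each decision observes the families of all earlier ones.

\begin{definition}[Minimal $d$-reduction; \citealp{nl}]
A link $X\to D$ into a decision is \emph{nonrequisite} if $\Fa(D)\setminus\{X\}$ $d$-separates $X$ from $\UU(D)$. Deleting nonrequisite links one at a time, until none remain, yields the \emph{minimal $d$-reduction} $\G^*$.
\end{definition}

The result does not depend on the order of deletion \citep{nl,ln}. We also use the moralisation criterion \citep{ldll}. The \emph{moral graph} joins any two nodes that lie in a common family. A set $\mathbf Z$ $d$-separates $\mathbf A$ from $\mathbf B$ if and only if it separates them in the moral graph of the subgraph on $\An(\mathbf A\cup\mathbf B\cup\mathbf Z)$.

\section{Value of Information with Small Domains}\label{sec:voi}

The \emph{VoI} of $X\in\Pa(D)$ for $D$ is the amount by which the optimal expected utility falls when the link $X\to D$ is deleted. For a soluble $\G$ and a chance node $X$, \citet[Theorem 7]{vm} show that some ID on $\G$ makes this positive if and only if $\G^*$ contains $X\to D$.

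Call a decision \emph{final} if, in $\G^*$, it is live and has no other decision as a descendant. Let $m(D)$ be the number of final decisions among $D$ and its descendants in $\G^*$.

\begin{theorem}[Small witnesses]\label{thm:main}
Let $\G$ be a soluble ID graph with a link $X\to D$ from a chance node to a decision. Then $\G^*$ contains $X\to D$ if and only if $X$ has positive VoI for $D$ in an ID on $\G$ whose decisions have at most two values and whose chance nodes have at most $2m(D)+1$ values.
\end{theorem}

Distinct final decisions have no utility descendant in common (Lemma~\ref{lem:hidden}), so $m(D)$ is at most the number of utility nodes. Three values therefore suffice if there is one utility node. They also suffice, for any number of utility nodes, if the decisions lie on a directed path in $\G^*$. The proof is in Section~\ref{sec:complete}. We first show that three cannot be lowered.

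\begin{theorem}[Two values do not suffice]\label{thm:binary}
The graph of Figure~\ref{fig} has no forgetting and is its own minimal $d$-reduction. Nevertheless, $X$ has zero VoI for $D$ in every ID in which $Y$ has at most two values, whatever the other domains.
\end{theorem}

\begin{proof}
The decision $D'$ observes $\Fa(D)$. The paths $X\to Y\to U$, $O\gets Q\to U$ and $D\to O\gets Q\to U$ show that all four links into decisions are requisite.

Take $Y\in\{0,1\}$ and write $\EE[U\mid y,q]=\alpha(q)+y\beta(q)$. Let $\rho_-(x)$ and $\rho_+(x)$ be the least and greatest values of $P(Y=1\mid x,d')$ over $d'$. Put
\[
b(o,d)=\sum_q P(q)P(o\mid q,d)\beta(q).
\]
Since $X$ and $Q$ are independent, an optimal $D'$ selects $\rho_+(x)$ when $b(o,d)>0$ and $\rho_-(x)$ when $b(o,d)<0$. The best expected utility given $x$ and $d$ is therefore
\[
\EE[\alpha(Q)]+\rho_-(x)\,\EE[\beta(Q)]+\bigl(\rho_+(x)-\rho_-(x)\bigr)\sum_o\max\{b(o,d),0\}.
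\]
Any $d$ that maximises the last sum is optimal for every $x$.
\end{proof}

Through a binary outcome, $X$ can change the stakes of the later decision, but not which test is best for it. A third value removes the obstruction. Let $X$ and $Q$ be fair bits and $D\in\{0,1\}$. Let $O=1$ with probability $\frac12$ if $Q=D$, and let $O=0$ otherwise. The decision $D'$ either passes, giving $Y=\bot$ and utility $0$, or bets, giving $Y=X$. A bet pays $1$ if $Y=Q$ and $-2$ otherwise. Choosing $D=X$ is worth $\frac14$ and choosing $D\ne X$ is worth $0$, so the VoI is $\frac18$.

\section{Symmetric Parameterisations}\label{sec:sym}

For $d$-separation, \citet{meek} uses the fact that a polynomial in the CPDs that is nonzero somewhere is nonzero almost everywhere. Optimal utilities are only piecewise polynomial. On an open set of parameters, a later decision may ignore its inputs and so cut off an earlier one. In this section we use symmetry to select a piece on which later decisions respond. Proofs are in Appendices~\ref{app:hidden} and~\ref{app:sym}.

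\subsection{Hidden sets and greedy policies}

\begin{definition}[Hidden set]
For a decision $D$, take the moral graph of the subgraph on $\An(\UU(D))$. The \emph{hidden set} $H(D)$ consists of the nodes joined to $\UU(D)$ by a path that avoids $\Fa(D)$. Let $C(D)$ be the set of parents of $D$ that have a parent in $H(D)$. Let $S(D)$ be the set of chance nodes in $H(D)\cup C(D)$.
\end{definition}

\begin{lemma}[Hidden sets]\label{lem:hidden}
Let $D$ be a live decision in a soluble graph.
\begin{enumerate}
\item Every parent of a node in $H(D)\cup C(D)$ lies in $H(D)\cup\Fa(D)$. Every node of $\An(\UU(D))$ with a parent in $H(D)$ lies in $H(D)\cup C(D)$.
\item If two decisions share a utility descendant, one is an ancestor of the other.
\item $C(D)$ contains no decision. The decisions in $H(D)$ are the live proper descendants of $D$.
\item If $E\in H(D)$ is a decision, then $\Fa(D)\cap H(E)=\emptyset$, $H(E)\subseteq H(D)$ and $S(E)\subseteq S(D)$.
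\end{enumerate}
\end{lemma}

From now on $\G$ is soluble, and \emph{all graphical notation refers to $\G^*$} unless we say otherwise. A parameter $\theta$ consists of \emph{tables}: a CPD $\theta_N$ for each chance node, and an expected value $\theta_U$ for each utility node, as a function of its parents. It is \emph{positive} if all CPD entries are positive. For a deterministic policy $f$ on $\G^*$, the \emph{score} of action $d$ in context $q$ is
\begin{equation}\label{eq:score}
J^f_D(q,d;\theta)=\sum_{\omega}\ \prod_{N\in S(D)}\theta_N(\omega)\sum_{U\in\UU(D)}\theta_U(\omega).
\end{equation}
Here $\omega$ ranges over the extensions of $(q,d)$ to the non-utility nodes of $H(D)$ in which the decisions of $H(D)$ follow $f$. We call $f$ \emph{greedy} at $\theta$ if $f_D(q)$ maximises $J^f_D(q,\cdot\,;\theta)$ for every live $D$ and every $q$. The next lemma is the form of backward induction that we need.

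\begin{lemma}[Backward induction]\label{lem:back}
The graph $\G^*$ is soluble with the same order as $\G$. At every positive $\theta$ there is a greedy policy, and any greedy $f$ has the following properties for every live $D$.
\begin{enumerate}
\item $J^f_D(q,d;\theta)=\max_g J^g_D(q,d;\theta)$, where $g$ ranges over deterministic policies on $\G^*$.
\item Under any optimal policy on the original graph $\G$, the action at $D$ almost surely maximises $J^f_D(q,\cdot\,;\theta)$, where $q$ is the realised value of $\Pa(D)$.
\end{enumerate}
\end{lemma}

\subsection{Tracks}

Fix a nonempty set $\DD$ of live decisions that contains every decision descending from one of its members. (Such descendants are live, since other decisions have no parents in $\G^*$.) By Lemma~\ref{lem:hidden}(b), ancestry makes $\DD$ a forest. We call the children of $D$ in this forest its \emph{successors}. Number the final decisions in $\DD$ from $1$ to $m$. \emph{Chain $\ell$} consists of the ancestors in $\DD$ of the $\ell$th one.

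We use the following domains:
\begin{equation}\label{eq:dom}
\{-m,\dots,m\}\text{ for chance nodes},\quad \{-1,1\}\text{ for decisions in }\DD,\quad\{0\}\text{ for other decisions}.
\end{equation}

\begin{definition}[Track]
A \emph{track} is a pair $(N,\ell)$ with $N$ a chance node and $1\le\ell\le m$, or a pair $(D,1)$ with $D\in\DD$, written simply $D$. An assignment \emph{occupies} $t=(N,\ell)$ if it has $|N|=\ell$. The function $\chi_t$ equals the sign of $N$ when $t$ is occupied, and $0$ otherwise. The map $\tau_t$ exchanges the values $\ell$ and $-\ell$ of $N$. The map $\sigma$ negates every chance and decision node.
\end{definition}

We order the tracks as follows. List $\DD$ in the solubility order, with an initial block at the front and a block immediately after each decision. Put the chance track $(N,\ell)$ in the block after the last $D$ of chain $\ell$ such that $N\in H(D)$. If there is no such $D$, put it in the initial block. The track is an \emph{alarm} if this $D$ has a successor $E$ in chain $\ell$ and $N\in C(E)\setminus\An(D)$. Within each block, alarms come last, and the order is otherwise arbitrary.

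Call this order $\prec$. Hidden sets decrease along a chain, so for a chance node $N$ and any $D$ in chain $\ell$,
\begin{equation}\label{eq:order}
(N,\ell)\succ D\iff N\in H(D).
\end{equation}
A context $q$ for $D$ is \emph{admissible} if every track that it occupies precedes $D$. We write $|q|$ for its vector of absolute values.

\subsection{One policy for all symmetries}

A table for a chance node $N$ is \emph{normalised} if it sums to $1$ over $N$ for each value of $\Pa(N)$. Negative entries are allowed. Let $\Theta_t$ be the affine space of parameters whose chance tables are normalised and whose tables are all invariant under $\sigma$ and under every $\tau_s$ with $s\prec t$. These spaces shrink as $t$ increases. Each contains positive points, such as those with uniform CPDs and zero utilities.

\begin{lemma}[Common policy]\label{lem:common}
There is a deterministic policy $f$ such that, for every track $t$, it is greedy on a nonempty relatively open set of positive points of $\Theta_t$.
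\end{lemma}

We fix this $f$ and drop it from the notation. For $D\in\DD$, the difference
\[
\Delta_D(q;\theta)=J_D(q,1;\theta)-J_D(q,-1;\theta)
\]
is now a polynomial in $\theta$. If it is nonzero on the appropriate space, symmetry determines the form of $f_D$.

\begin{lemma}[Following the latest track]\label{lem:follow}
Let $q\ne0$ be admissible for $D\in\DD$, and let $t$ be the last track that it occupies. If $\Delta_D(q;\cdot)$ is not identically zero on $\Theta_t$, there is a sign $h_D(|q|)\in\{-1,1\}$ such that
\begin{equation}\label{eq:follow}
f_D(q')=h_D(|q|)\,\chi_t(q')\qquad\text{whenever }|q'|=|q|.
\end{equation}
\end{lemma}

\section{Completeness with Small Domains}\label{sec:complete}

It remains to show that the polynomials $\Delta_D$ are nonzero. For this purpose we may evaluate them anywhere, including at points where $f$ is not optimal or the tables are not probabilities. The details are in Appendix~\ref{app:weights}.

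\subsection{Signed tables}

\begin{definition}[Anchored weighting]
A \emph{weighting} $\phi$ for $D\in\DD$ consists of a node $U\in\UU(D)$, a real function $\phi_U$ of $\Pa(U)$, and a real function $\phi_N$ of $\Fa(N)$ for each $N\in S(D)$. Its score is given by \eqref{eq:score}, with the other utility tables set to zero. The table $\phi_N$ is \emph{null} if it sums to $0$ over $N$ for each value of $\Pa(N)$.

A node of $S(D)$ is \emph{anchored} if it has a directed path within $S(D)\cup\{U\}$, possibly of length zero, to $U$, to a node of $C(D)$, or to a node with a null table. The weighting is \emph{anchored} if every node of $S(D)$ is anchored or has a normalised table.
\end{definition}

\begin{lemma}[Normalisation]\label{lem:norm}
Let $\phi$ be an anchored weighting for $D$ whose tables are invariant under $\sigma$ and under every $\tau_s$ with $s\prec t$. If $\Delta_D(q;\phi)\ne0$, then $\Delta_D(q;\cdot)$ is not identically zero on $\Theta_t$.
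\end{lemma}

The third value is essential here. A table can be normalised symmetrically by moving mass between $\{0\}$ and $\{-1,1\}$.

\subsection{Isolating one observation}

\begin{lemma}[Isolation]\label{lem:isolate}
The following hold for every $D\in\DD$.
\begin{enumerate}
\item For every $X\in\Pa(D)$ and every track $t\prec D$ of $X$, there is an anchored weighting $\phi$ for $D$ such that:
\begin{enumerate}[label=(\roman*)]
\item its tables are invariant under $\sigma$ and under every $\tau_s$ with $s\prec D$ and $s\ne t$;
\item none of its tables depends on a node of $\Pa(D)\setminus\{X\}$;
\item $J_D(q,d;\phi)=\kappa(|q|)\,\chi_t(q)\,d$ for all admissible $q$, where $\kappa(|q|)\ne0$ if $q$ occupies $t$.
\end{enumerate}
\item For every admissible $q\neq0$, with last occupied track $t$, the polynomial $\Delta_D(q;\cdot)$ is not identically zero on $\Theta_t$, and \eqref{eq:follow} holds.
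\end{enumerate}
\end{lemma}

Figure~\ref{fig} illustrates the induction. Here $m=1$, so each node has one track, and the order is $X\prec D\prec O\prec D'\prec Q,Y$. Let $\nu(0)=1$ and $\nu(\pm1)=-\frac12$. To isolate $X$ at $D'$, take
\[
\phi_Y=x\,d'\,\nu(y),\qquad\phi_U=\nu(y),\qquad\phi_Q=\one[q=0],\qquad\phi_O=1.
\]
The score is $\frac32xd'$. To isolate $X$ at $D$, change $\phi_O$ to the null table $\nu(o)$. The score at $D$ is then $\frac32x\sum_o\nu(o)f_{D'}(x,d,o)$. By part (b) for $D'$, that decision follows $O$ when $O\ne0$, so those two terms cancel. When $O=0$ it follows $D$, which leaves $\pm\frac32xd$.

In general, a successor cancels every term in which one of its alarms is occupied. The earlier decision can therefore reuse the successor's weighting as if it had observed that all those alarms were silent. No extra values are needed to do so.

\subsection{Proving positive VoI}

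We obtain a single witness for many links at once.

\begin{lemma}[Simultaneous witness]\label{lem:witness}
There is an ID on $\G$, with the domains \eqref{eq:dom} and positive chance CPDs, that has the following property. Let $X\to D$ be any link of $\G^*$ from a chance node to some $D\in\DD$. Suppose that, in $\G$, no proper ancestor of $D$ that belongs to $\DD$ observes $X$. Then $X$ has positive VoI for $D$.
\end{lemma}

\begin{proof}
Let $t_1$ be the first track, so that $\Theta_{t_1}$ contains every $\Theta_t$. By Lemma~\ref{lem:isolate}(b), none of the finitely many polynomials $\Delta_D(q;\cdot)$ with $q\ne0$ admissible vanishes identically on $\Theta_{t_1}$. By Lemma~\ref{lem:common}, there is a positive $\theta\in\Theta_{t_1}$ at which $f$ is greedy and all of them are nonzero. This is our ID.

Given $X\to D$, choose a chain $\ell$ through $D$. Consider any policy $\pi$ on $\G$ whose rule at $D$ ignores $X$. Set $X=\ell$ and all other chance nodes to $0$. Give the decisions that are proper ancestors of $D$ in $\G$, in topological order, values that have positive probability under $\pi$. Each of these decisions is constant or does not observe $X$. The same values thus have positive probability when $X=-\ell$. So $D$ faces two contexts in $\G$ that have positive probability and differ only at $X$. Let $q^+$ and $q^-$ be their restrictions to $\Pa(D)$.

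These contexts are admissible by \eqref{eq:order}. We claim that their last occupied track is $(X,\ell)$. The only other occupied tracks are decisions of $\DD$ that are proper ancestors of $D$. If there are any, then $D$ is a successor of some $D^-$, and they are all at most $D^-$ in the order. By hypothesis $X\notin\Fa(D^-)$. Lemma~\ref{lem:hidden}(a) gives $X\in H(D^-)$, so $(X,\ell)\succ D^-$, proving the claim.

By \eqref{eq:follow}, $f_D(q^+)\ne f_D(q^-)$, and each is the unique maximiser of its score. The policy $\pi$ treats the two contexts alike, so it is not optimal by Lemma~\ref{lem:back}(b). The maximum over policies that ignore $X$ at $D$ is attained, so the VoI is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\G^*$ lacks the link, the VoI is zero in every ID, by the criterion quoted in Section~\ref{sec:voi}. Otherwise $D$ is live. Apply Lemma~\ref{lem:witness} with $\DD$ consisting of $D$ and the decisions that descend from it in $\G^*$. Then $m=m(D)$, and no member of $\DD$ is a proper ancestor of $D$ in $\G$.
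\end{proof}

\section{Applications}

\paragraph{Supervision over a long horizon.}
In the supervision POMDP analysed by \citet{vm}, an agent receives a human suggestion before each action. The links from these suggestions survive in $\G^*$, and so do the paths $A_i\to S_{i+1}\to A_{i+1}$ from each action, through the next state, to the next action. Hence $m=1$. By Lemma~\ref{lem:witness}, for every horizon there is one model with binary actions and three-valued chance nodes in which every suggestion is valuable to the action that follows it.

\paragraph{Prescribed domains.}
A modeller may know the exact domains, in addition to the graph.

\begin{corollary}
Let $\G$ be soluble and let $X\to D$ be a link of $\G^*$ from a chance node. Suppose that, in $\G$, no decision that is a proper ancestor of $D$ observes $X$. Prescribe any finite domains with at least two values for each decision and at least $2m(D)+1$ for each chance node. Then some ID with exactly these domains gives $X$ positive VoI for $D$.
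\end{corollary}

\begin{proof}
Map each prescribed domain onto the domain used in Theorem~\ref{thm:main}. Pull the tables back, dividing each probability equally among the preimages of its value. Any lift of $f$ has the original scores, up to a positive factor that depends only on the context, and so is greedy. Now repeat the argument of Lemma~\ref{lem:witness} with fixed preimages of the chance values. It applies because no decision upstream of $D$ observes $X$.
\end{proof}

The hypothesis on upstream decisions cannot simply be dropped. In the graph with edges $X\to D'\to D\to U$, $X\to D$ and $X\to U$, a decision $D'$ with as many values as $X$ can relay $X$ to $D$.

\paragraph{The size of the VoI.}
Small domains suffice for positive VoI, but they can force it to be exponentially small. Let $\G_n$ have root chance nodes $Z_1,\dots,Z_n$, decisions $D_1,\dots,D_n$, and a utility node with parents $Z_n,D_n$. Let $\Pa(D_1)=\{Z_1\}$. For $i\ge2$, add a chance node $O_i$ with parents $Z_{i-1},Z_i,D_{i-1}$, and let $D_i$ observe $\Fa(D_{i-1})\cup\{Z_{i-1},O_i\}$.

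\begin{proposition}\label{prop:size}
Among IDs on $\G_n$ with utility in $[0,1]$ and at most $k$ values for each decision, the greatest VoI of $Z_1$ for $D_1$ is $(1-1/k)^n$.
\end{proposition}

\begin{proof}
Let $v_i(z,d)$ be the optimal expected utility after $Z_i=z$ and $D_i=d$. For $i<n$,
\[
v_i(z,d)=\sum_o\max_{d'}\sum_{z'}P(z')P(o\mid z,z',d)\,v_{i+1}(z',d').
\]
Put $a_i=\EE\max_d v_i(Z_i,d)$ and $b_i=\max_d\EE\, v_i(Z_i,d)$, with $a_{n+1}=1$ and $b_{n+1}=0$. The VoI is $a_1-b_1$. Every $v_i(z,d)$ lies in $[b_{i+1},a_{i+1}]$. Averaging over actions gives $b_i\ge\frac1ka_i+(1-\frac1k)b_{i+1}$, so
\[
a_i-b_i\le(1-1/k)(a_{i+1}-b_{i+1}).
\]
For equality at every step, let each $Z_i$ be uniform on the $k$ actions and let the utility be $\one[D_n=Z_n]$. Let $O_i=Z_i$ if $D_{i-1}=Z_{i-1}$, and let $O_i$ be constant otherwise.
\end{proof}

\section{Related Work}

\paragraph{Completeness of VoI criteria.}
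The single-decision criterion was proved complete by \citet{lb} and \citet{everitt}. The closest work to ours is \citet{vm}, whose theorem we strengthen. We use the info paths and control paths of these papers, but do not need ID homomorphisms or normal form trees. \citet{carey} obtain partial completeness results for insoluble graphs and for remembered decisions, again using indexed bit strings. To our knowledge, no earlier work bounds the domains independently of the number of decisions, or observes that the criterion is incomplete for binary variables.

\paragraph{Decomposition and genericity.}
Solving soluble IDs one decision at a time is due to \citet{nl} and \citet{ln}; see \citet{km} for the formulation with policy nodes. Hidden sets are close to the submodels of \citet{lmd}. Lemmas~\ref{lem:hidden} and~\ref{lem:back} adapt these known ideas. The polynomial argument comes from \citet{meek}. The nested symmetries and signed weightings are what let us apply it to optimal decisions.

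\paragraph{Other uses of size.}
\citet{maua} study how domain sizes affect the complexity of solving a given ID. \citet{berker} characterise the largest multiplicative gain from refining the information in a given extensive-form problem. They fix the actions and chance probabilities and vary the payoffs, whereas we fix a graph and ask how small its domains can be.

\section{Discussion and Conclusion}

The VoI criterion does not owe its completeness to very large models. Along a single chain of decisions, however long, binary actions and three-valued chance nodes realise every positive verdict. No stronger criterion for chance observations is available to someone who knows only that each variable has at most three values. For binary variables there is a stronger one, since Theorem~\ref{thm:binary} rules out a link that $d$-reduction keeps.

Our witnesses come from an existence argument, and we give no lower bound on their VoI. Proposition~\ref{prop:size} shows that any such bound must decay exponentially with the number of decisions. Two questions remain open. The first is to find the complete criterion for binary IDs. The second is whether the dependence on $m$ is necessary: for $m>1$, we have shown only that the worst-case requirement lies between $3$ and $2m+1$ values.

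\appendix

\section{Hidden sets and backward induction}\label{app:hidden}

In this appendix, graphical notation refers to whichever graph is under discussion.

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
(a) Families are cliques of the moral graph. A family in $\An(\UU(D))$ that meets $H(D)$ therefore lies in $H(D)\cup\Fa(D)$. Both claims follow, because $D$ has no parent in $H(D)$. This part does not use solubility.

Next we restate solubility. Add the nodes $\Pi^j$ and moralise the ancestors of $\UU(D^i)$. The node $\Pi^j$ appears exactly when $D^j$ does, and its neighbours then form the clique $\Fa(D^j)$. So the new nodes create no connections among the old ones. By the moralisation criterion and (a), an order satisfies the definition of solubility if and only if
\begin{equation}\label{eq:sol}
D^j\notin H(D^i)\cup C(D^i)\qquad\text{for all }j<i.
\end{equation}

(b) Let $D^j$ and $D^i$ share a utility descendant $U$, where $j<i$. A directed path from $D^j$ to $U$ starts outside $H(D^i)$, so it meets $\Fa(D^i)$. Thus $D^j\in\An(D^i)$.

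(c) A live proper descendant of $D$ has a directed path to $\UU(D)$ that avoids $\Fa(D)$. It therefore lies in $H(D)$, and by \eqref{eq:sol} it comes after $D$. Conversely, a decision in $H(D)\cup C(D)$ comes after $D$ and shares a utility descendant with it. By the proof of (b), it is a proper descendant of $D$. In particular it is not in $C(D)$.

(d) The decision $D$ precedes $E$ and lies in $\An(\UU(E))$. So $\Fa(D)$ misses $H(E)$, by \eqref{eq:sol} and (a). The moral graph for $E$ is a subgraph of that for $D$, and $\UU(E)\subseteq\UU(D)$. Hence $H(E)\subseteq H(D)$, and then $S(E)\subseteq S(D)$ by (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:back}]
\emph{Step 1: reducing in reverse order.}
By the moralisation criterion, a link into $D$ is requisite exactly when its tail has a moral neighbour in $H(D)$. Deleting a nonrequisite link therefore enlarges no set $H(\cdot)$ or $C(\cdot)$. It preserves \eqref{eq:sol}, so every $d$-reduction is soluble with the same order.

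Suppose the deleted link points to $D$ or to an earlier decision. Its head then lies outside $H(D)\cup C(D)$. Every node of $H(D)$ has a directed path within $H(D)\cup C(D)$ to $\UU(D)$ or to $C(D)$. These paths survive, as do the links from $C(D)$ to $D$ and the paths from $D$ to $\UU(D)$. Every moral edge that meets $H(D)$ comes from the family of a node in $H(D)\cup C(D)$. Thus $\UU(D)$, $H(D)$, $C(D)$ and the moral neighbours of $H(D)$ are all unchanged.

Put $\G^{n+1}=\G$. Obtain $\G^i$ from $\G^{i+1}$ by deleting the nonrequisite links into $D^i$. By the last paragraph, $\G^1$ has no nonrequisite links, so it equals $\G^*$. Moreover, $\UU(D^i)$, $H(D^i)$ and $C(D^i)$ are the same in $\G^{i+1}$ as in $\G^*$.

\emph{Step 2: scores are conditional expectations.}
Let $D=D^i$ be live. Work in $\G^{i+1}$ or in $\G^*$, under any policy that agrees with a deterministic policy $g$ on the decisions in $H(D)$. Factorise the distribution of $\An(\UU(D))$. The factors that involve $H(D)$ belong to the nodes of $H(D)\cup C(D)$. Their other arguments are $D$ and its parents in $\G^*$.

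Let $\mathbf B\subseteq\An(\UU(D))\setminus H(D)$ contain $D$ and these parents. For every assignment $\mathbf b$ of positive probability that extends $(q,d)$, the remaining factors cancel, giving
\begin{equation}\label{eq:cond}
\EE\Bigl[\,\sum_{U\in\UU(D)}U\Bigm|\mathbf b\Bigr]=J^g_D(q,d;\theta)/Z_D(q).
\end{equation}
Here $Z_D$ is the sum \eqref{eq:score} without the utility factor. The proper descendants of $D$ sum out of $Z_D$, so it is positive and depends on neither $d$ nor $g$.

\emph{Step 3: replacing rules.}
The score at $D$ involves only later rules, so a greedy policy can be built from the last decision to the first. Let $f$ be greedy.

For (a), work in $\G^*$. Let the decisions in $H(D)$ follow $g$ and all others act uniformly, so that $(q,d)$ has positive probability. Replace the rules in $H(D)$ by those of $f$, from last to first. When the rule at $E$ is replaced, apply \eqref{eq:cond} to $E$ with $\mathbf B=\Fa(E)\cup\Fa(D)$, as Lemma~\ref{lem:hidden}(d) allows. Utilities outside $\UU(E)$ are unaffected, so the expected sum over $\UU(D)$ given $(q,d)$ does not decrease. Now \eqref{eq:cond} for $D$ gives $J^g_D\le J^f_D$.

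For (b), start from an optimal policy $\pi$ on $\G$, and replace its rules by those of $f$ from last to first. Just before the replacement at $D^i$, the policy is a policy on $\G^{i+1}$. By \eqref{eq:cond}, the replacement does not decrease expected utility. It strictly increases it if $D^i$ was failing to maximise its score with positive probability, which would contradict optimality. Finally, no later decision is an ancestor in $\G$ of a live $D^i$. So the context and action of $D^i$ at that stage have the same distribution as under $\pi$.
\end{proof}

\section{Symmetric parameterisations}\label{app:sym}

\begin{proof}[Proof of Lemma~\ref{lem:common}]
If finitely many closed sets cover a topological space, then so do the closures of their interiors. Indeed, their boundaries are nowhere dense, so the union of their interiors is dense.

Let the tracks be $t_1\prec\dots\prec t_K$, and let $P_j$ be the set of positive points of $\Theta_{t_j}$. Then $P_1\supseteq\dots\supseteq P_K\ne\emptyset$. For each deterministic policy $f$, let $R^0_f$ be the set of points of $P_1$ at which $f$ is greedy. These finitely many sets are closed in $P_1$, and cover it by Lemma~\ref{lem:back}.

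Define $R^j_f$ to be the closure of the interior of $R^{j-1}_f\cap P_j$, both taken in $P_j$. By induction these sets cover $P_j$, and $R^j_f\subseteq R^{j-1}_f$. Choose $f$ with $R^K_f\neq\emptyset$. Every $R^j_f$ is then nonempty, so it has nonempty interior in $P_j$. It is also contained in $R^0_f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:follow}]
A nonzero polynomial on an affine space does not vanish on a nonempty open subset. So there is a positive $\theta\in\Theta_t$ at which $f$ is greedy and $\Delta_D(q;\theta)\ne0$.

Relabelling values by $\sigma$, or by $\tau_s$ with $s\prec t$, fixes the tables and permutes the deterministic policies. By Lemma~\ref{lem:back}(a), it preserves the scores. Since $s\prec t\prec D$, the map $\tau_s$ fixes the action at $D$, while $\sigma$ negates it. For all contexts $q'$ we thus have
\[
\Delta_D(\tau_sq';\theta)=\Delta_D(q';\theta),\qquad\Delta_D(\sigma q';\theta)=-\Delta_D(q';\theta).
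\]
The function $\chi_t$ transforms in the same way. These maps generate a group that is transitive on $\{q':|q'|=|q|\}$. On this set, $\Delta_D$ is therefore a nonzero multiple of $\chi_t$, and the greedy action is its sign.
\end{proof}

\section{Weightings}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Call a table \emph{invariant} if it has the symmetries in the statement. For a table $\psi$ of $N$ and $0\le i\le m$, define $\psi^{(i)}$ as follows. It agrees with $\psi$ where $|N|=i$, and spreads the mass $1-\sum_{|n|=i}\psi(n,\cdot)$ equally over the other values of $N$. It is normalised, and it is invariant if $\psi$ is.

We process the anchored nodes in topological order. Each step rewrites $\Delta_D(q;\phi)$ as a linear combination of values at invariant weightings in which one more node is normalised. The table of an unprocessed anchored node, or of $U$, changes only through multiplication by invariant functions of its parents. In particular, null tables stay null until they are processed. Let $\psi$ be the current table of the next node $N$.
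\begin{itemize}[nosep]
\item If $N\in C(D)$, the score uses only the value $N=q_N$. Replace $\psi$ by $\psi^{(|q_N|)}$.
\item Otherwise, if $\phi_N$ is null, let $u$ be the uniform CPD. Write $\psi=(\psi+u)-u$, and use the linearity of the score in this table.
\item In the remaining case, $N$ has a child $N^+$ that is anchored or equals $U$. If $\psi^+$ is its current table, use
\[
\psi\,\psi^+=\sum_{i=0}^m\psi^{(i)}\cdot\bigl(\one[|N|=i]\,\psi^+\bigr).
\]
\end{itemize}
Unanchored nodes are normalised already and are never changed. At the end, give the chance nodes outside $S(D)$ uniform CPDs. Then $\Delta_D(q;\phi)$ is a linear combination of values of $\Delta_D(q;\cdot)$ on $\Theta_t$, so one of these is nonzero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Part (b) for $D$ follows from part (a) for $D$, by Lemmas~\ref{lem:norm} and~\ref{lem:follow}. We prove (a) by backward induction, assuming both parts for the successors of $D$.

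\medskip\noindent\emph{Step 1: two strands.}
The link $X\to D$ is requisite in $\G^*$. So there is a path from $X$ to some $U\in\UU(D)$ that is active given $\Fa(D)\setminus\{X\}$. It avoids $D$, since otherwise $D$ would be a collider and its neighbour towards $U$ would block the path.

All colliders on this path are ancestors of $D$. Let $Y$ be its last node in $\An(D)$. The segment from $Y$ to $U$ is directed. The segment from $X$ to $Y$ lies in $\An(D)$, because each of its nodes is an ancestor of a collider, of $X$ or of $Y$.

The \emph{info strand} is the sequence of nodes on this path with the colliders omitted. The \emph{control strand} is a directed path from $D$ to $U$. Any two consecutive nodes of a strand lie in the family of one node, which we call the \emph{owner} of that step. It is the head of the edge between them, or else the omitted collider.

Both strands are thus paths in the moral graph for $D$. Apart from their first nodes, they avoid $\Fa(D)$ and so lie in $H(D)$. By Lemma~\ref{lem:hidden}(a), the owners lie in $H(D)\cup C(D)$. The steps up to $Y$ are owned by ancestors of $D$, which are chance nodes by Lemma~\ref{lem:hidden}(c). Call the strand nodes after $Y$, and those after $D$, \emph{forward} nodes. Each forward node owns the step that enters it.

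\medskip\noindent\emph{Step 2: stopping at a successor.}
If $U$ descends from no successor of $D$, we are in the \emph{terminal case}. No forward node is then a decision. Choose any chain $\ell$ through $D$, and read $H(E)$, $C(E)$ and $S(E)$ as empty below.

Otherwise, choose a successor $E$ with $U\in\UU(E)$, and a chain $\ell$ through $E$. All owners are ancestors of $U$, so both strands are paths in the moral graph for $E$. They start outside $H(E)$, by Lemma~\ref{lem:hidden}(d), and end inside it. Cut each strand at its first node in $H(E)\cup\Fa(E)$. This \emph{end} lies in $\Fa(E)$, by the definition of $H(E)$. It is not $E$, which could only be a forward node and so would be preceded by one of its parents. Both ends therefore lie in $\Pa(E)$.

The remaining strand nodes, other than $X$ and $D$, lie in $H(D)\setminus H(E)$. They are chance nodes. Indeed, a decision among them would share $U$ with $E$, and Lemma~\ref{lem:hidden}(b,c) would place it strictly between $D$ and $E$ in the forest.

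Every remaining step starts outside $H(E)\cup\Fa(E)$. By Lemma~\ref{lem:hidden}(a), its owner lies outside $H(E)\cup C(E)$. Consequently the set
\[
F=C(E)\setminus\An(D)
\]
contains no owner and no strand node. It is contained in $H(D)\setminus H(E)$, since $\Pa(E)\subseteq H(D)\cup\Fa(D)$.

For each strand node $N\notin\{X,D\}$, the track $(N,\ell)$ is thus in the block after $D$ and is not an alarm. For $N\in F$, it is an alarm of that block. So, outside the terminal case,
\begin{equation}\label{eq:ranks}
t\ \prec\ D\ \prec\ \text{tracks $(N,\ell)$ of the other strand nodes}\ \prec\ \text{tracks $(N,\ell)$ of $F$}\ \prec\ E.
\end{equation}

\medskip\noindent\emph{Step 3: the weighting.}
Associate the track $t$ with $X$, the track $D$ with $D$, and $(N,\ell)$ with each other chance node $N$ of a strand. Write $\chi(N)$ for the corresponding function. Define
\[
\nu(N)=\one[N=0]-\tfrac12\one[|N|=\ell],\qquad\text{with the convention }\nu(U)=1.
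\]
Over the values of a chance node, $\sum\chi=\sum\nu=0$, $\sum\chi^2=2$ and $\sum\nu^2=\frac32$.

If the strands meet, as they always do in the terminal case, let $M$ be the first node of the info strand that lies on the control strand. It is a forward node of both, with distinct predecessors $M_1$ and $M_2$. Discard the info strand after $M$, and let $B$ be the end of the control strand. If the strands do not meet, let $B$ be the end with the earlier track and $B'$ the other end.

Start with every table equal to $1$. In the terminal case, use the utility node $U$. Otherwise, let $\phi'$ be the weighting given by (a) for $E$, its parent $B$ and the track of $B$. Use the utility node and utility table of $\phi'$, and its tables on $S(E)$. Now multiply in the following factors.
\begin{enumerate}[label=\arabic*.]
\item For each step $(N_1,N_2)$ that ends before $M$, or for every step if the strands do not meet, multiply the owner's table by $\chi(N_1)\chi(N_2)$.
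\item If the strands meet, multiply the table of $M$ by $\chi(M_1)\chi(M_2)\nu(M)$. For each subsequent step $(N_1,N_2)$, multiply the table of $N_2$ by $\nu(N_1)\nu(N_2)$.
\item For $N\in F$, multiply the table of $N$ by $\nu(N)$.
\item For each chance node $N\in H(D)\setminus H(E)$ that lies neither on a strand nor in $F$, multiply its table by $\one[N=0]$.
\end{enumerate}
Call the result $\phi$.

\medskip\noindent\emph{Step 4: anchoring and symmetry.}
Every ancestor of $D$ in $S(D)$ is anchored. Its directed path to $D$ passes through chance nodes of $H(D)$ until it reaches $C(D)$. Every forward chance node has a null table. So does every $N\in F$, because $\phi'_N$ does not depend on $N$, by (ii) for $E$.

All nodes of $C(E)$ are therefore anchored. The tables in $H(E)$ are unchanged, so the nodes there that were anchored for $\phi'$ remain anchored, and the others remain normalised. Every remaining node of $S(D)$ has the normalised table $\one[N=0]$. Thus $\phi$ is anchored.

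Each new factor is invariant under $\sigma$. It depends on signs only through $t$, through $D$, and through tracks that follow $D$ by \eqref{eq:order}. The track of $B$ is also one of these, so (i) follows from (i) for $E$. The new factors involve only $X$, $D$ and $H(D)$. The tables of $\phi'$ involve only $B$, $E$ and $H(E)$. This gives (ii).

\medskip\noindent\emph{Step 5: the score.}
Let $q$ be admissible. Each interior node of a strand occurs in exactly two factors $\chi$ or exactly two factors $\nu$. Outside the terminal case it lies outside $H(E)\cup\Fa(E)$, so neither $\phi'$ nor a rule at $E$ or in $H(E)$ depends on it. The other decisions in $H(D)$ take the values prescribed by $f$, and affect no table and none of these rules. Summing over the interior nodes therefore yields a positive constant $c$. In the terminal case the score is $c\,\chi(X)\,d$, which proves (iii).

Otherwise, let $r$ denote the values of $\Pa(E)$. In a nonzero term, $r$ agrees with $(q,d)$ on $\Fa(D)$. On $H(D)$, it lies in $\{0,\pm\ell\}$ at the ends and on $F$, and is zero elsewhere. By \eqref{eq:ranks} it is admissible for $E$. By (iii) for $E$, the sum over $H(E)$ equals $\kappa'(|r|)\chi(B)f_E(r)$. Hence
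\begin{equation}\label{eq:final}
J_D(q,d;\phi)=c\,\chi(X)\,d\sum_r w(r)\,\kappa'(|r|)\,f_E(r)\prod_{N\in F}\nu(N),
\end{equation}
where
\[
w(r)=\begin{cases}\nu(B)\chi(B)&\text{if the strands meet,}\\ \chi(B)^2\chi(B')&\text{if they do not.}\end{cases}
\]
This also covers strands that consist of one node. For the control strand, $d\,\chi(D)=1$. For the info strand, $B=X$ and $\chi(X)^3=\chi(X)$.

If $q$ does not occupy $t$, then \eqref{eq:final} is zero, as required. Suppose it does. Consider the terms in which some node of $F$ is nonzero. By \eqref{eq:ranks}, the last track occupied by $r$ belongs to a node of $F$. Flipping that track negates $f_E(r)$, by (b) for $E$, and changes no other factor. These terms cancel in pairs.

In the remaining nonzero terms, $F$ is zero and the ends occupy their tracks. So $|r|$ is determined by $|q|$, and $\kappa'(|r|)\ne0$. The last occupied track is that of $B$ if the strands meet, and that of $B'$ if they do not. By \eqref{eq:follow} for $E$, the product $w(r)f_E(r)$ equals $-\frac12h_E(|r|)$ in the first case and $h_E(|r|)$ in the second. There is at least one such term, and they are all equal. The sum in \eqref{eq:final} is therefore a nonzero function of $|q|$, which proves (iii).
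\end{proof}

\end{document}
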